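# Multiobjective Control-Approximation Problems: Existence and Converse Duality in Separable Banach Spaces after Renorming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality theorems for multiobjective control-approximation and location problems start from a solution of the primal problem. In a nonreflexive space such a solution may be missing, even for three demand points. It is shown that every real separable Banach space has an equivalent norm, arbitrarily close to the given one, in which every nonempty compact set has a Chebyshev center and every nonempty finite set has weighted Fermat–Weber points and a shortest connecting network. The same norm can be adapted to countably many prescribed systems of operators, provided that all their subsystems have closed range. The associated control-approximation problems are treated for compact convex state sets, prescribed linear parts and finitely many linear restrictions. If they are feasible and satisfy a coercivity condition, properly efficient solutions exist for all positive weights. If the constant term of the restrictions is nonzero, the properly efficient values are exactly the efficient values of Wanka's dual problem.

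**Key Words.** Multiobjective optimization, control-approximation problem, point-objective location, Chebyshev center, renorming, converse duality.

## 1. Introduction

Wanka (Ref. 1) has studied the simultaneous minimization of the objectives

$$f_i(x,u)=\langle l_i^*,u\rangle+\alpha_i^{n_i}\|x_i-S_iu\|^{n_i},\qquad i=1,\dots,m,$$

in normed spaces. The main special case is the point-objective location problem (Refs. 2, 3), with objectives $\|x_i-u\|$. His strong duality theorem assigns to each properly efficient solution an efficient dual solution with the same value. It does not say whether properly efficient solutions exist, or whether each efficient dual value is attained in the primal problem. General converse duality theorems (Refs. 4, 5) assume that the set of attainable objective levels is closed, which is again an existence assumption.

Outside reflexive spaces this assumption can fail. Garkavi (Ref. 6) found three points without a Chebyshev center. Konyagin (Ref. 7) and Veselý (Ref. 8) proved that every nonreflexive Banach space has an equivalent norm in which some three points have no Chebyshev center, respectively no Fermat point; see also Ref. 9.

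On the positive side, solutions exist if the space is the range of a norm-one projection in its bidual. They also exist in special spaces such as $c_0$ and spaces of continuous functions. Veselý (Ref. 10) introduced the class (GC) of spaces in which all finite sets have generalized centers, and Bandyopadhyay and Rao (Ref. 11) continued its study. Many spaces, among them all separable spaces containing $c_0$, are not complemented in their biduals under any equivalent norm. So the projection argument does not tell us whether a given space carries any norm for which its location problems are solvable.

The present paper shows that every separable Banach space carries such a norm, and that it can be chosen arbitrarily close to the given one. In particular, every separable Banach space is isomorphic to a space of class (GC). One norm serves for all compact sets of demand points, and it can be adapted at the same time to countably many prescribed operator systems whose subsystems have closed range. To my knowledge this is new already for three demand points. No basis, approximation property or Radon–Nikodým property is assumed. Nonseparable spaces are not treated.

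The idea is as follows. A minimizing sequence has a weak\* cluster point $y$ in a dual space containing $X$. Local reflexivity (Ref. 12) replaces $y$ by points of $X$, but with an error. We construct a unit ball in which this replacement frees an amount of room proportional to the distance from $y$ to $X$. The errors tend to zero and the room does not, so the errors are eventually absorbed completely.

Three ingredients have earlier models. Lemma 3.1 is a version of local reflexivity for a local dual in the sense of Ref. 13. The sets (8) use the familiar device of intersecting an enlarged ball with the preimage of a quotient ball. The geometrically decreasing scales in (9) resemble those in Day's norm (Ref. 14).

## 2. Problem Formulation

All spaces are real, and finite products carry the maximum norm. Let $X\neq\{0\}$ be a separable Banach space and $U$ a Banach space. Let $S_i\in L(U,X)$, $l_i^*\in U^*$ and $B\in L(U,\mathbb R^q)$ be fixed. The remaining data are $\alpha_i>0$, $n_i\ge1$, $f\in\mathbb R^q$ and nonempty compact convex sets $W_i\subset X$. Problem $(P)$ is the vectorial minimization of $F=(f_1,\dots,f_m)^T$ on

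$$A=\{(x,u):\ x_i\in W_i\ (i=1,\dots,m),\ Bu+f\le0\}. \tag{1}$$

Different separable state spaces are covered by taking their direct sum as $X$. A problem without restrictions is obtained with $q=1$, $B=0$, $f=-1$.

**Definition 2.1.** A point of $A$ is *properly efficient* if it minimizes $\lambda^TF$ on $A$ for some $\lambda>0$, that is, with all $\lambda_i>0$.

The dual problem $(P^*)$ of Ref. 1 is the Pareto maximization of $G=(g_1,\dots,g_m)^T$, where

$$g_i(p^*,\delta^*)=\inf_{w\in W_i}n_i\alpha_i\langle p_i^*,w\rangle-(n_i-1)\|p_i^*\|^{n_i/(n_i-1)}-\langle\delta_i^*,f\rangle .$$

Here $p_i^*\in X^*$ and $\delta_i^*\in\mathbb R^q$. For $n_i=1$ the middle term is omitted and $\|p_i^*\|\le1$ is required. A pair $(p^*,\delta^*)$ is admissible if, for some $\lambda>0$,

$$\sum_i\lambda_i\delta_i^*\le0,\qquad \sum_i\lambda_i\,(n_i\alpha_iS_i^*p_i^*-l_i^*+B^*\delta_i^*)=0. \tag{2}$$

**Definition 2.2.** A system $S=(S_1,\dots,S_m)$ of operators in $L(U,X)$ is *regular* if $u\mapsto(S_iu)_{i\in I}$ has closed range for every nonempty $I\subset\{1,\dots,m\}$.

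A system is regular if every $S_i$ is bounded below. So is every *matrix system*, given by $U=X^k$ and $S_iu=\sum_js_{ij}u_j$. Indeed, the range of such an operator is defined by the same linear equations as the range of its matrix. Location problems with one or several facilities use only the operators $u_j$ and $u_j-u_l$, and therefore only countably many matrix systems.

**Remark 2.1.** If $T_1$ has closed range and $T_2$ has finite rank, both being bounded operators on $U$, then $(T_1,T_2)$ has closed range. The subspace $\ker T_1+\ker T_2$ is closed, because it contains a closed subspace of finite codimension. Hence $T_1(\ker T_2)$ is closed, and $T_1(\ker T_2)\times\{0\}$ has finite codimension in the range of $(T_1,T_2)$. In particular, appending operators of finite rank preserves regularity.

The following property will replace weak compactness.

**Definition 2.3.** An equivalent norm $\|\cdot\|$ on $X$ is *adapted* to $S$ if every bounded sequence in $U$ has a subsequence $(u_\nu)$ such that, for every compact $K\subset X$, there is $u\in U$ with

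$$\|a-S_iu\|\le\liminf_\nu\|a-S_iu_\nu\|\qquad(a\in K,\ i=1,\dots,m). \tag{3}$$

## 3. Approximation in an Auxiliary Dual Space

Given a sequence $(z_l^*)$ in $X^*$, let $Z$ be its closed linear span and put $E=Z^*$. The closed balls of $E$ are weak\* compact and metrizable. Define

$$\pi_Ny=(\langle z_1^*,y\rangle,\dots,\langle z_N^*,y\rangle),\qquad H_N=\ker\pi_N\subset E,\qquad H_0=E.$$

On tuples, $\pi_N$ acts coordinatewise. We have $\pi_NE=\pi_NX$, since a linear relation among the $z_l^*$ that holds on $X$ is an identity in $Z$. For a linear subspace $V\subset X^m$ put

$$\widetilde V=\{y\in E^m:\ \pi_Ny\in\pi_NV\text{ for all }N\}.$$

Throughout this section $V_1,V_2,\dots$ are given linear subspaces of finite powers of $X$.

**Lemma 3.1.** The sequence $(z_l^*)$ can be chosen so that the canonical map $X\to E$ is isometric and the following holds for each of the given subspaces $V\subset X^m$. Consider finitely many inequalities in unknowns $\xi_1,\dots,\xi_p$, $p\ge m$, of the forms

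$$\Big\|\sum_jt_j\xi_j-a\Big\|<r,\qquad |\langle z_l^*,\xi_j\rangle-s|<r, \tag{4}$$

with $t_j\in\mathbb Z$, $a\in X$, $s\in\mathbb R$, $r>0$. If they have a solution in $\widetilde V\times E^{p-m}$, they have one in $V\times X^{p-m}$.

**Proof.** Fix a countable dense subset of $X$. Call a system (4) rational if all $a$ belong to this set and all $r,s$ are rational. We construct countable sets $\Gamma_0\subset\Gamma_1\subset\cdots$ in $X^*$. Let $\Gamma_0$ be a subset of the dual unit ball that norms $X$.

Suppose that $\Gamma_k$ is given. Consider one of the subspaces $V$ and a rational system, with functionals from $\Gamma_k$, that has no solution in $V\times X^{p-m}$. Write it as $T\xi\in O$, where $T$ is linear and $O$ is a product of open balls of $X$ and open intervals. By the Hahn–Banach theorem there is a continuous functional $\varphi$ that vanishes on $T(V\times X^{p-m})$ and is positive on $O$. Add its components in $X^*$ to $\Gamma_k$. Doing this in each of the countably many cases gives $\Gamma_{k+1}$. Let $(z_l^*)$ enumerate $\bigcup_k\Gamma_k$. Then $X\subset E$ isometrically.

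Take such an unsolvable rational system and its functional $\varphi$. The expression $\varphi(T\xi)$ makes sense for $\xi\in E^p$ and depends only on $\pi_N\xi$ for some $N$. Therefore it vanishes on $\widetilde V\times E^{p-m}$. A functional from $Z$ takes the same values on an open ball of $X$ as on the open ball of $E$ with the same center and radius. Thus $\varphi$ is positive on the corresponding product of balls of $E$ and intervals. The system consequently has no solution in $\widetilde V\times E^{p-m}$.

Finally, let an arbitrary system (4) have a solution in $\widetilde V\times E^{p-m}$. Its inequalities are strict, so they can be strengthened to a rational system that still has this solution. The assertion follows. □

We fix this sequence and regard $X$ as a subspace of $E$. The next lemma takes the place of the partial sum projections of a basis. It is essential that the spaces $Y_N$ do not depend on $y$.

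**Lemma 3.2.** There are finite-dimensional subspaces $\{0\}=Y_0\subset Y_1\subset\cdots$ of $X$, with dense union, having the following property. Let $N\ge1$, $V\in\{V_1,\dots,V_N\}$, $y\in\widetilde V$ and $\|y\|\le N$. Then there is $x\in V$ such that to every decomposition

$$y_i-a=v_0+\dots+v_N,\qquad a\in Y_{N-1},\quad v_k\in E,\quad\|v_k\|\le N, \tag{5}$$

of any coordinate $y_i$ there correspond $c_0,\dots,c_N\in Y_N$ with

$$x_i-a=c_0+\dots+c_N,\qquad \pi_Nc_k=\pi_Nv_k,\qquad\|c_k\|\le\|v_k\|+N^{-2}. \tag{6}$$

**Proof.** Let $Y_{N-1}$ be given and fix $V\in\{V_1,\dots,V_N\}$. Choose linear right inverses $\sigma:\pi_NX\to X$ and $\sigma_V:\pi_NV\to V$ of $\pi_N$. Let $C$ bound their norms, and choose $\eta>0$ with $(4+2C(N+3))\eta\le N^{-2}$.

The *record* of a decomposition (5) consists of $i$, $a$, the vectors $\pi_Nv_k$ and the numbers $\|v_k\|$. The records of all $y$ under consideration form a bounded set in a finite-dimensional space. Partition this set into finitely many cells of diameter less than $\eta$, with $i$ constant on each cell. Partition the bounded set of values $\pi_Ny$ in the same way. Call $y$ and $y'$ equivalent if $\pi_Ny$ and $\pi_Ny'$ lie in the same cell and the records of $y$ and of $y'$ meet exactly the same cells. There are finitely many equivalence classes.

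In each class choose a representative $y'$. For each cell met by its records choose one decomposition $y'_i-a'=\sum_kv'_k$ with record in that cell. Apply Lemma 3.1 to all these decompositions of $y'$ together. This gives one $x'\in V$ with $\|\pi_N(x'-y')\|<\eta$ and, for each chosen decomposition, vectors $c'_k\in X$ with

$$\|\pi_N(c'_k-v'_k)\|<\eta,\qquad\|c'_k\|<\|v'_k\|+\eta,\qquad\Big\|x'_i-a'-\sum_kc'_k\Big\|<\eta .$$

Carry this out for $V_1,\dots,V_N$. Let $Y_N$ be spanned by $Y_{N-1}$, the $N$-th term of a dense sequence in $X$, all $c'_k$, the range of $\sigma$, and the coordinates of all $x'$ and of all elements in the ranges of the maps $\sigma_V$.

Now let $y$ be given, with representative $y'$, and put $x=x'+\sigma_V\pi_N(y-x')$. Then $x\in V$, $\pi_Nx=\pi_Ny$ and $\|x-x'\|\le2C\eta$. Given (5), take the chosen decomposition of $y'$ whose record lies in the same cell, and put $c_k=c'_k+\sigma\pi_N(v_k-c'_k)$. Then

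$$\pi_Nc_k=\pi_Nv_k,\qquad\|c_k\|\le\|v_k\|+(2+2C)\eta .$$

The residual $x_i-a-\sum_kc_k$ lies in $Y_N\cap H_N$ and has norm at most $(2+2C(N+2))\eta$. Adding it to $c_N$ gives (6). □

Applying the lemma to $y=0$ and the decomposition $0=b+(-b)$, we obtain

$$\text{for }b\in E,\ \|b\|\le1,\text{ there is }c\in Y_N\text{ with }\pi_Nc=\pi_Nb,\ \|c\|\le1+N^{-2}. \tag{7}$$

## 4. Construction of the Norm

We now come to the main result.

**Theorem 4.1.** Let $X$ be a separable Banach space and $0<\varepsilon\le1$. Let countably many regular systems with values in $X$ be given, each on its own Banach space $U$. Then there is a norm $\|\cdot\|_\varepsilon$ on $X$ that is adapted to all of them and satisfies

$$\|x\|_\varepsilon\le\|x\|\le(1+\varepsilon)\|x\|_\varepsilon .$$

**Proof.** For each given system $S=(S_1,\dots,S_m)$ let $V=S(U)\subset X^m$. For $I\subset\{1,\dots,m\}$ let

$$V^I=\{x\in V:\ x_i=0\text{ for }i\in I\},$$

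so that $V^\emptyset=V$. Apply Section 3 to a sequence listing all the spaces $V^I$. Write $M=1+\varepsilon$, let $\Omega_k$ be the closed unit ball of $H_k$, and put $d(y)=\operatorname{dist}(y,X)$ for $y\in E$.

*Step 1. Definition of the norm.* For $0\le k<N$ let

$$C_{k,N}=\{(c,s)\in Y_N\times[0,\infty):\ \pi_Nc\in\pi_N\Omega_k,\ \ \|c\|+4s\le M\}. \tag{8}$$

This set is compact, convex and symmetric in $c$. Its elements satisfy $c\in H_k$ and $s\le1/2$. We claim that there are weak\* compact, convex, symmetric sets $D_k$ with $\Omega_k\subset D_k\subset M\Omega_k$ such that

$$D_k=\overline{\operatorname{conv}}^{\,w^*}\Big(\Omega_k\cup\bigcup_{N>k}Q_{k,N}\Big),\qquad Q_{k,N}=\{c+sz:\ (c,s)\in C_{k,N},\ z\in D_N\}. \tag{9}$$

The sequences $(D_k)_{k\ge0}$ of weak\* compact, convex, symmetric sets between $\Omega_k$ and $M\Omega_k$ form a complete lattice. The right-hand side of (9) is a monotone map of this lattice into itself, because $c+sz\in H_k$ and $\|c+sz\|\le\|c\|+Ms\le M$. The Knaster–Tarski theorem provides a fixed point. The sets $Q_{k,N}$ are weak\* compact and convex.

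Let $\|\cdot\|_\varepsilon$ be the norm on $E$ with unit ball $D_0$. It satisfies the asserted inequalities and is weak\* lower semicontinuous.

*Step 2. Points far from $X$ leave room.* For $k<N$ put

$$R_{k,N}=\{w\in E:\ \pi_Nw\in\pi_N\Omega_k,\ \ \|w\|+\varepsilon d(w)\le M\}.$$

This set is convex, bounded and closed in norm. We show that

$$T_{k,N}:=\overline{\operatorname{conv}}^{\,w^*}\Big(\Omega_k\cup\bigcup_{j\ge N}Q_{k,j}\Big)\subset R_{k,N}. \tag{10}$$

Clearly $\Omega_k\subset R_{k,N}$. For $w=c+sz\in Q_{k,j}$ we have $\pi_jw=\pi_jc\in\pi_j\Omega_k$ and

$$\|w\|+\varepsilon d(w)\le\|c\|+Ms+\varepsilon Ms\le\|c\|+4s\le M.$$

Hence $Q_{k,j}\subset R_{k,N}$ for $j\ge N$. Since $R_{k,N}$ need not be weak\* closed, the limits require an argument.

Let $w\in T_{k,N}$. It is the weak\* limit of a sequence of finite convex combinations

$$w_\nu=t_{\nu}b_\nu+\sum_{j\ge N}t_{\nu j}q_{\nu j},\qquad b_\nu\in\Omega_k,\quad q_{\nu j}\in Q_{k,j}.$$

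After passing to a diagonal subsequence, $t_{\nu j}\to\tau_j$ and $q_{\nu j}\to q_j\in Q_{k,j}$ weak\* for every $j$. Put $\tau=1-\sum_j\tau_j\ge0$ and $w'=w-\sum_j\tau_jq_j$. For $J\ge\max(l,N)$ we have

$$\pi_l\Big(w_\nu-\sum_{N\le j<J}t_{\nu j}q_{\nu j}\Big)\in\Big(1-\sum_{N\le j<J}t_{\nu j}\Big)\pi_l\Omega_k ,$$

because $\pi_lQ_{k,j}\subset\pi_l\Omega_k$ for $j\ge l$. Let first $\nu\to\infty$ and then $J\to\infty$. This gives $\pi_lw'\in\pi_l(\tau\Omega_k)$ for all $l$. The set $\tau\Omega_k$ is weak\* compact and the maps $\pi_l$ separate the points of $E$, so $w'\in\tau\Omega_k$. Thus $w$ is a countable convex combination of points of $R_{k,N}$. This proves (10).

*Step 3. Decomposition of the unit ball.* Let $k<N$ and $z\in D_k$. We claim that there are $a\in Y_{N-1}$ and $\beta_k,\dots,\beta_{N-1}\ge0$, with sum at most 1, such that

$$z\in a+\sum_{j=k}^{N-1}\beta_jR_{j,N},\qquad a+\sum_{j=k}^{N-1}\beta_jD_j\subset D_k. \tag{11}$$

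We fix $N$ and use downward induction on $k$. The points $z$ admitting such a representation form a convex set, since all $R_{j,N}$ and $D_j$ are convex. By (9), $D_k$ is the convex hull of the finitely many weak\* compact convex sets $T_{k,N}$ and $Q_{k,j}$, $k<j<N$. It suffices to treat these sets.

For $z\in T_{k,N}$ take $a=0$, $\beta_k=1$ and use (10). This also settles the case $k=N-1$. For $z=c+sz'\in Q_{k,j}$ with $k<j<N$, let $a',\beta'$ represent $z'\in D_j$. Take $a=c+sa'\in Y_{N-1}$ and $\beta=s\beta'$, extended by zeros. The second relation in (11) follows from $c+sD_j\subset D_k$.

*Step 4. Absorption of the errors.* Let $V'$ be one of the listed subspaces, $y\in\widetilde{V'}$, and let $K\subset X$ be nonempty and compact. We claim that for large $N$ the point $x\in V'$ of Lemma 3.2 satisfies

$$\|x_i-a\|_\varepsilon\le\|y_i-a\|_\varepsilon\qquad\text{for all }a\in K\text{ and all }i\text{ with }y_i\notin X. \tag{12}$$

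By compactness, $\eta_N=\max_{a\in K}\operatorname{dist}(a,Y_{N-1})$ tends to zero. Choose $N$ so large that $V'$ is among the first $N$ subspaces, $N\ge2(\|y\|+\max_{a\in K}\|a\|)$, $N^{-2}\le\varepsilon/2$, and

$$\frac7{\varepsilon N}+2\eta_N+\frac1{N^2}\le\frac14\Big(\varepsilon d(y_i)-\frac1N\Big)\qquad\text{whenever }y_i\notin X. \tag{13}$$

Fix such an $i$ and $a\in K$, and let $r=\|y_i-a\|_\varepsilon>0$. Apply (11) to $(y_i-a)/r\in D_0$ and multiply by $r$. We obtain $a_1\in Y_{N-1}$, numbers $\beta_k\ge0$ with sum at most $r$, and $v_k\in\beta_kR_{k,N}$ such that

$$y_i-a=a_1+\sum_{k<N}v_k,\qquad a_1+\sum_{k<N}\beta_kD_k\subset rD_0. \tag{14}$$

Choose $a_2\in Y_{N-1}$ so that $v_N=a-a_2$ has norm at most $\eta_N$. Then $y_i-(a_1+a_2)=v_0+\dots+v_N$ is a decomposition of the form (5). With the vectors $c_k$ from (6),

$$x_i-a=a_1+\sum_{k<N}c_k+(c_N-v_N). \tag{15}$$

For $k<N$ the norm of $c_k$ may exceed $M\beta_k$, by at most $N^{-2}$. We correct this. By (7) there is $c_k^0\in Y_N$ with $\pi_Nc_k^0=\pi_Nv_k$ and $\|c_k^0\|\le(1+\varepsilon/2)\beta_k$. If $\|c_k\|\le M\beta_k$, put $\hat c_k=c_k$. Otherwise put

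$$\hat c_k=(1-t)c_k+tc_k^0,\qquad t=\frac{\|c_k\|-M\beta_k}{\|c_k\|-\|c_k^0\|}\in(0,1].$$

In the second case $\|\hat c_k\|\le M\beta_k$ and

$$\|c_k-\hat c_k\|\le\frac1{N^2}\cdot\frac{\|c_k\|+\|c_k^0\|}{\|c_k\|-\|c_k^0\|}\le\frac{4+3\varepsilon}{\varepsilon N^2}\le\frac7{\varepsilon N^2}.$$

In both cases $\hat c_k\in Y_N$, $\pi_N\hat c_k=\pi_Nv_k\in\beta_k\pi_N\Omega_k$, and $\|\hat c_k\|\le\min\{M\beta_k,\|v_k\|+N^{-2}\}$. Put $s_k=(M\beta_k-\|\hat c_k\|)/4\ge0$. Then $(\hat c_k,s_k)\in\beta_kC_{k,N}$, and (9) gives

$$\hat c_k+s_k\Omega_N\subset\beta_kD_k. \tag{16}$$

The definition of $R_{k,N}$ yields $M\beta_k-\|v_k\|\ge\varepsilon d(v_k)$. By (14), $\sum_{k<N}d(v_k)\ge d(y_i)$. Hence the total room satisfies

$$s:=\sum_{k<N}s_k\ge\frac14\Big(\varepsilon d(y_i)-\frac1N\Big).$$

The total error

$$h=\sum_{k<N}(c_k-\hat c_k)+(c_N-v_N)$$

lies in $H_N$, and its norm is at most the left-hand side of (13). Therefore $h=s\omega$ with $\omega\in\Omega_N$. By (15), (16) and (14),

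$$x_i-a=a_1+\sum_{k<N}(\hat c_k+s_k\omega)\in a_1+\sum_{k<N}\beta_kD_k\subset rD_0 .$$

This proves (12).

*Step 5. The norm is adapted.* Let $S$ be one of the given systems and $V=S(U)$. A bounded sequence in $U$ has a subsequence $(u_\nu)$ for which $Su_\nu$ converges weak\* to some $y\in E^m$. Then $y\in\widetilde V$, and by lower semicontinuity

$$\|a-y_i\|_\varepsilon\le\liminf_\nu\|a-S_iu_\nu\|_\varepsilon\qquad(a\in X). \tag{17}$$

Let $I=\{i:y_i\in X\}$. By Lemma 3.1, for each $N$ the point $((y_i)_{i\in I},\pi_Ny)$ lies in the closure of the range of

$$u\mapsto((S_iu)_{i\in I},\pi_NSu).$$

This range is closed by regularity and Remark 2.1. So there is $w^N\in V$ with $w_i^N=y_i$ for $i\in I$ and $\pi_Nw^N=\pi_Ny$. Put $w=w^1$. Since $w^N-w\in V^I$, we have $y-w\in\widetilde{V^I}$.

Given a nonempty compact $K$, apply Step 4 to $V^I$, the point $y-w$ and the compact set $\bigcup_i(K-w_i)$. Let $x\in V^I$ be the resulting point, and choose $u\in U$ with $Su=x+w$. For $i\in I$ we have $S_iu=y_i$. For $i\notin I$ and $a\in K$, (12) gives $\|a-S_iu\|_\varepsilon\le\|a-y_i\|_\varepsilon$. Together with (17) this is (3). □

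**Remark 4.1.** Countability, compactness and regularity cannot be omitted.

1. If one norm is adapted to all regular systems, then it is adapted to the inclusions of all closed hyperplanes. Every functional then attains its norm, and $X$ is reflexive by James's theorem (Ref. 15).

2. If $X$ contains $c_0$, no equivalent norm satisfies Definition 2.3 for the identity with bounded sets $K$. By James's distortion theorem (Ref. 16) there are vectors $e_j$ with $\max|t_j|\le\|\sum t_je_j\|\le\frac32\max|t_j|$. For a sequence of signs $\theta$ take $u_\nu=\sum_{j\le\nu}\theta_je_j$ and $K=\{2\theta_je_j:j\ge1\}$. Then (3) would give a point within distance $3/2$ of every $2\theta_je_j$. Points belonging to different $\theta$ would have distance at least 1, contrary to separability.

3. Closed range of the whole system is not sufficient. On $c_0$ let $S_1$ be the identity, $S_2=\operatorname{diag}(2^{-j})$, and let $u_\nu$ be the sum of the first $\nu$ unit vectors. Then $S_2u_\nu$ converges to a point $a$ outside the range of $S_2$, so (3) fails for every equivalent norm.

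## 5. Existence and Converse Duality

We first consider location problems. A *network* connecting a finite set $K$ is a finite connected graph whose vertices are placed in $X$ and include the points of $K$. Its length is the sum of the lengths of its edges.

**Theorem 5.1.** Let $X$ be a separable Banach space, $\varepsilon>0$, and let countably many closed subspaces of $X$ be given. There is a $(1+\varepsilon)$-equivalent norm with the following properties.

1. Let $K\subset X$ be nonempty and compact. Let $\Phi$ be a continuous nondecreasing real function on the nonnegative functions in $C(K)$, with $\Phi(t\mathbf 1)\to\infty$ as $t\to\infty$. Then $u\mapsto\Phi(\|\cdot-u\|)$ attains its minimum on $X$. In particular $K$ has a Chebyshev center, and $\int_K\|a-u\|^n\,d\mu(a)$ has a minimizer for every $n\ge1$ and every Borel probability measure $\mu$ on $K$.

2. Every nonempty finite set has a shortest connecting network.

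3. Every point of $X$ has a best approximation in each of the given subspaces.

**Proof.** Apply Theorem 4.1 to all matrix systems with integer entries and to the inclusion maps of the given subspaces.

In 1, a minimizing sequence is bounded. By the Arzelà–Ascoli theorem we may assume that its distance functions converge uniformly on $K$. Adaptedness to the identity gives a point whose distance function lies below the limit. This point is a minimizer.

In 2, the triangle inequality reduces the problem to trees whose additional vertices have degree at least three. These have finitely many combinatorial types. Take a minimizing sequence of one type. Its additional vertices $u_1,\dots,u_k$ remain bounded. Apply (3) to the operators $u_j$ and $u_j-u_l$ and the set $K\cup\{0\}$.

In 3, apply (3) to a minimizing sequence and a one-point set $K$. □

We return to $(P)$ and impose the following coercivity condition, which does not depend on the choice of an equivalent norm.

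(C) The operator $S=(S_1,\dots,S_m)$ is injective, and either all $l_i^*=0$ or all $n_i>1$.

**Theorem 5.2.** Let $X$ be a separable Banach space and $\varepsilon>0$. Let a regular system $S$, functionals $l_i^*$ and an operator $B\in L(U,\mathbb R^q)$ be given. There is a $(1+\varepsilon)$-equivalent norm on $X$ such that the following holds for all data $\alpha_i,n_i,W_i,f$ of Section 2 that satisfy (C) and $A\ne\emptyset$.

1. The set $F(A)+\mathbb R^m_+$ is closed, and $\lambda^TF$ attains its minimum on $A$ for every $\lambda>0$.

2. If $f\neq0$, the efficient values of $(P^*)$ are exactly the properly efficient values of $(P)$.

One norm can serve for countably many triples $(S,l^*,B)$ and for Theorem 5.1 at the same time.

**Proof.** Fix $e\in X\setminus\{0\}$. Append to $S$ the operators $u\mapsto\langle l^*,u\rangle e$, where $l^*$ runs through the $l_i^*$ and the coordinates of $B$. The enlarged system is regular by Remark 2.1. Choose a norm adapted to it. The last sentence of the theorem follows because Theorem 4.1 admits countably many systems.

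Let $\lambda>0$, and let $(x^\nu,u_\nu)\in A$ be a sequence on which $\lambda^TF$ is bounded above. The operator $S$ is injective with closed range, hence bounded below. By (C) the sequence $(u_\nu)$ is bounded. Passing to a subsequence, we may assume that $x^\nu\to x$ and that each of the finitely many sequences $\langle l^*,u_\nu\rangle$ converges.

Apply (3), along a further subsequence, to the finite set consisting of the $x_i$ and the points $(\lim_\nu\langle l^*,u_\nu\rangle)e$. The resulting $u$ satisfies $\langle l^*,u\rangle=\lim_\nu\langle l^*,u_\nu\rangle$ for each of these functionals. Hence

$$(x,u)\in A,\qquad f_i(x,u)\le\liminf_\nu f_i(x^\nu,u_\nu),\quad i=1,\dots,m.$$

Both assertions of 1 follow.

For 2 we follow the scalarization argument of Refs. 1, 4, 5. Put $\psi(\lambda)=\min_A\lambda^TF$ and $\phi_i(z)=\alpha_i^{n_i}\|z\|^{n_i}$. The conjugate of $\phi_i$ at $n_i\alpha_ip^*$ equals $(n_i-1)\|p^*\|^{n_i/(n_i-1)}$ if $n_i>1$. If $n_i=1$, it is 0 for $\|p^*\|\le1$ and $+\infty$ otherwise. Young's inequality, (1) and (2) therefore give the weak duality relation of Ref. 1,

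$$\lambda^TG(p^*,\delta^*)\le\psi(\lambda)\qquad\text{if }(p^*,\delta^*)\text{ is admissible with }\lambda. \tag{18}$$

Next let $\lambda>0$ and let $(x,u)$ minimize $\lambda^TF$. The functions $\phi_i$ are convex and continuous, and the restrictions on $u$ are polyhedral. The subdifferential sum and chain rules and Farkas' lemma give $p_i^*$ and $\gamma^*\le0$ with

$$n_i\alpha_ip_i^*\in\partial\phi_i(x_i-S_iu),\qquad\langle p_i^*,x_i\rangle=\min_{w\in W_i}\langle p_i^*,w\rangle,$$

$$\sum_i\lambda_i(n_i\alpha_iS_i^*p_i^*-l_i^*)+B^*\gamma^*=0,\qquad\langle\gamma^*,Bu+f\rangle=0.$$

With $\delta_i^*=\gamma^*/\sum_j\lambda_j$ we obtain an admissible dual point for which (18) is an equality.

Choose $\tilde\gamma^*$ with $\langle\tilde\gamma^*,f\rangle=1$. If $\lambda^Tt=0$, replacing $\delta_i^*$ by $\delta_i^*-t_i\tilde\gamma^*$ preserves (2) and adds $t$ to $G$. Consequently,

$$\text{every }r\in\mathbb R^m\text{ with }\lambda^Tr=\psi(\lambda)\text{ for some }\lambda>0\text{ is a dual value.} \tag{19}$$

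By (19), each properly efficient value is a dual value. By (18) it is efficient for $(P^*)$.

Conversely, let $r$ be an efficient dual value. Then $\lambda^Tr\ge\psi(\lambda)$ for every $\lambda>0$. Otherwise (19) would make $r+t\mathbf 1$ a dual value for some number $t>0$. By (18), equality holds for some $\lambda^0>0$.

Suppose that $r\notin F(A)+\mathbb R^m_+$. This set is convex and, by 1, closed. So there is $\mu\ge0$ with $\mu^Tr<\inf_A\mu^TF$. Then $(\lambda^0+\mu)^Tr<\psi(\lambda^0+\mu)$, a contradiction.

Thus $r\ge F(x,u)$ for some $(x,u)\in A$. Since $(\lambda^0)^Tr=\psi(\lambda^0)$, it follows that $r=F(x,u)$ and that $(x,u)$ is properly efficient. □
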